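# A Pointwise Proof of the Trust Region Bound in LLM Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) for Large Language Models (LLMs) usually optimizes a token-level surrogate in place of the expected reward. The main theorem of Qi et al. (2026) bounds the cost of this substitution by the maximum, and also by the average, token-level Total Variation (TV) divergence. Existing proofs decompose the error by position and then use a separate lemma to compare distributions over prefixes or continuations. We show that both steps can be dropped. The **Weierstrass product inequality**, applied to the probability ratios of a single response, gives both bounds on taking expectations. The proof is also **tight**: it lowers the average-divergence constant from 4 to the optimal value 2, and a short extension gives the exact worst-case error for every horizon and trust region radius.

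## 1 Introduction

In RL fine-tuning of LLMs, responses are sampled from a behavior policy $\mu$ and used to improve a target policy $\pi$. The exact importance weight of a response is the *product* of its token-level probability ratios. Practical objectives use their *sum*, and a trust region limits the resulting error (Kakade & Langford, 2002; Schulman et al., 2015).

Qi et al. (2026, Theorem 3.2) quantify this error for undiscounted, finite-horizon generation, as the basis for Divergence Proximal Policy Optimization (DPPO). Their proof has three stages. A telescoping identity expresses the error through likelihood ratios of continuations. Conditioning turns these ratios into sequence-level TV divergences. A second telescoping argument reduces those to token-level divergences. The later proofs we know of keep this structure (Yoon et al., 2026; Mao et al., 2026; Ping et al., 2026).

Our starting point is that the gap between the product and its linearization has mean zero, so it only needs to be bounded *from below*. The lower bound is an elementary fact about nonnegative numbers.

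This paper makes two contributions. **Simpler Proof**: We derive both parts of the theorem from one scalar inequality, with no performance difference lemma, value function, coupling, or sequence-level divergence. The complete argument is Appendix A. **Tightness Analysis**: We halve the average-divergence penalty, show that neither resulting constant can be reduced, and determine the worst-case error exactly.

## 2 Background

### 2.1 Surrogate Objective

Fix a prompt $x$, a finite vocabulary $\mathcal A$ and a horizon $T$. A response $y=(y_1,\dots,y_T)$ visits the states $s_t=(x,y_1,\dots,y_{t-1})$ and earns a reward $R(y)$. Write $\mathcal J(\pi)=\mathbb E_{y\sim\pi}[R(y)]$. An unsubscripted $\mathbb E$ always refers to $y\sim\mu$. Define

$$
r_t=\frac{\pi(y_t|s_t)}{\mu(y_t|s_t)},\qquad
D_t=\frac12\sum_{a\in\mathcal A}\big|\pi(a|s_t)-\mu(a|s_t)\big|.
$$

A response that ends early is padded with a token that both policies emit with probability one. Padded positions have $r_t=1$ and $D_t=0$, so variable lengths are covered.

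The surrogate and its error are

$$
L'_\mu(\pi)=\mathbb E\Big[R(y)\sum_{t=1}^T(r_t-1)\Big],\qquad
\mathcal E=\mathcal J(\pi)-\mathcal J(\mu)-L'_\mu(\pi). \tag{1}
$$

We use the usual support condition that $\pi(a|s)=0$ whenever $\mu(a|s)=0$. It holds for softmax policies and is implicit in the proof of Qi et al. (2026). Appendix C treats policies that violate it.

### 2.2 Probability Ratios and Total Variation

Split each deviation $r_t-1$ into its positive and negative parts:

$$
p_t=\max(r_t-1,0),\qquad n_t=\max(1-r_t,0).
$$

Given $s_t$, the mean of $p_t$ is $\sum_a\max\big(\pi(a|s_t)-\mu(a|s_t),0\big)$. The mean of $n_t$ is the same sum with the policies exchanged. These two sums have difference $0$ and total $2D_t$, so

$$
\mathbb E[p_t\mid s_t]=\mathbb E[n_t\mid s_t]=D_t. \tag{2}
$$

Also, $W=\prod_t r_t$ equals $\pi(y|x)/\mu(y|x)$. Hence, for every function $f$,

$$
\mathbb E[Wf(y)]=\mathbb E_{y\sim\pi}[f(y)]. \tag{3}
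$$

These are the only two facts about policies that the proof uses.

## 3 Trust Region from a Pointwise Bound

We first state the scalar inequality, and then the theorem that it implies. Let

$$
P=\sum_{t=1}^T p_t,\qquad N=\sum_{t=1}^T n_t,\qquad
Z=\prod_{t=1}^T r_t-1-\sum_{t=1}^T(r_t-1).
$$

Thus $P$ and $N$ are the total upward and downward deviations along a response, and $Z$ is the error of linearizing the product.

**Lemma 3.1 (Pointwise Ratio Bound).** *For any numbers $r_1,\dots,r_T\ge0$,*

$$
Z\ \ge\ -P\min(1,N). \tag{4}
$$

In particular, the linearization can overestimate the product only if some ratio is above one and another is below one.

**Theorem 3.2 (Policy Improvement Bound).** *Let $\delta=D_{\mathrm{TV}}^{\max}(\mu\|\pi)$ be the largest token-level TV divergence over all states, and let $\bar D_{\mathrm{TV}}=\mathbb E[\sum_t D_t]$. Put $\xi=\max_y|R(y)|$ and $\omega=\max_yR(y)-\min_yR(y)\le2\xi$. Then*

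$$
|\mathcal E|\ \le\ \omega\,\mathbb E\big[P\min(1,N)\big]\ \le\ \omega\min\big\{T(T-1)\delta^2,\ \bar D_{\mathrm{TV}}\big\}. \tag{5}
$$

*In particular,*

$$
\mathcal J(\pi)-\mathcal J(\mu)\ \ge\ L'_\mu(\pi)-2\xi T(T-1)\,\delta^2, \tag{6}
$$

$$
\mathcal J(\pi)-\mathcal J(\mu)\ \ge\ L'_\mu(\pi)-2\xi\,\bar D_{\mathrm{TV}}. \tag{7}
$$

Equation (6) is the max-divergence bound of Qi et al. (2026). Equation (7) is their average-divergence bound with $4\xi$ replaced by $2\xi$. Their theorem therefore follows at full strength.

Appendix A proves Lemma 3.1 and both parts of Theorem 3.2.

## 4 Methodology

### 4.1 Limitations of Two-Sided Estimates

The remainder $Z$ can be exponentially large: if every $r_t=2$, then $Z=2^T-1-T$. The existing ratio-based proof splits $Z$ into $T$ terms and takes absolute values. Long products of ratios remain in those terms, and a sequence-level lemma is needed to control them.

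### 4.2 A One-Sided Estimate

The exponential growth occurs only on the positive side. Since $\mathcal E=\mathbb E[RZ]$ and $\mathbb E[Z]=0$, we may shift the reward to be nonnegative. Positive values of $Z$ then only help, and Lemma 3.1 handles the negative ones.

The two branches of $\min(1,N)$ give the two parts of the theorem. The mean of $P$ is exactly $\bar D_{\mathrm{TV}}$. The product $PN$ is a sum over $T(T-1)$ ordered pairs of distinct positions, and each term has mean at most $\delta^2$. Table 1 compares the ingredients of the proofs.

| | Ratio route (Qi et al., 2026) | Advantage route (Li et al., 2025) | This paper |
|---|---|---|---|
| Formula for the error | Telescoping identity | Performance difference lemma | Importance sampling |
| Auxiliary objects | Laws of continuations | Advantages, laws of prefixes | Sums and products of $p_t,n_t$ |
| Supporting lemmas | Sequence-level TV bound | Advantage bound, prefix TV bound | Scalar inequality (4) |
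| Bounds obtained | Max; average with $4\xi$ | Max | Max; average with $2\xi$ |

*Table 1. Three routes to the policy improvement bound. For their bound in terms of expected token-level divergences, Li et al. use the ratio route.*

## 5 Analysis on Tightness

We now ask whether the simplification loses anything. Keeping one intermediate quantity from the proof of Lemma 3.1 gives an exact answer. Theorem 3.2 does not depend on this section.

**Theorem 5.1 (Exact Worst-Case Error).** *In the setting of Theorem 3.2,*

$$
|\mathcal E|\ \le\ \omega\,T\delta\,\big(1-(1-\delta)^{T-1}\big). \tag{8}
$$

*Conversely, fix $T\ge2$, $\delta\in(0,1)$ and $\xi>0$. On a two-token vocabulary, there are a reward with values $\pm\xi$ and a family of full-support policy pairs, each with $D_t=\delta$ at every state, along which*

$$
\mathcal E\ \longrightarrow\ -2\xi\,T\delta\,\big(1-(1-\delta)^{T-1}\big).
$$

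The proof is in Appendix B. In this family $\bar D_{\mathrm{TV}}=T\delta$. Dividing the limiting value of $-\mathcal E$ by the penalties in (6) and (7) gives, respectively,

$$
\frac{1-(1-\delta)^{T-1}}{(T-1)\delta}\qquad\text{and}\qquad 1-(1-\delta)^{T-1}.
$$

The first tends to $1$ as $\delta\to0$, and the second tends to $1$ as $\delta\to1$.

**Takeaway:** For every $T\ge2$, the constant 2 is optimal in both (6) and (7).

## 6 Related Work

### 6.1 Policy Improvement Bounds

The classical bounds rest on the performance difference lemma and an estimate of how far the state distribution moves (Kakade & Langford, 2002; Schulman et al., 2015; Achiam et al., 2017). The closest works are Qi et al. (2026), whose theorem we reprove, and Li et al. (2025). The latter also give KL-based and position-dependent bounds, which we do not claim to subsume. The ratio route has been extended to multi-step surrogates (Yoon et al., 2026), position-dependent thresholds (Mao et al., 2026) and flow models (Ping et al., 2026). We are not aware of an earlier proof through (4), or of earlier statements of (7) and (8).

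### 6.2 Connections to Existing Techniques

The individual ingredients are known. The Weierstrass product inequality is classical. Zheng et al. (2025) view the token-level surrogate as a linearization of the product of ratios. Making rewards nonnegative and then bounding the importance weight from below is the idea behind EM-style policy search (Dayan & Hinton, 1997; Le Roux, 2016; Ghosh et al., 2020). Those works use $W\ge1+\log W$, which leads to a logarithmic surrogate. Lemma 3.1 plays the same role for the ratio surrogate and TV divergence.

The product $Q$ in Appendix A is a pointwise counterpart of the agreement probability in coupling arguments such as that of Schulman et al. (2015). Keeping such an overlap in product form is known to sharpen first-order perturbation bounds (Abate et al., 2013; Lobel & Parr, 2024). Theorem 5.1 applies that idea to the second-order error $\mathcal E$.

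## 7 Conclusion

Both policy improvement bounds of Qi et al. (2026) follow by averaging one elementary inequality. The argument needs no comparison of distributions over prefixes or continuations, and it gives optimal constants. Like the original theorem, our results concern the population surrogate and the exact token-level divergence, and do not analyze the masks or divergence approximations used in training.

## A Trust Region from a Pointwise Bound: Proofs

### A.1 Proof of Pointwise Ratio Bound

*Proof of Lemma 3.1.* We have $(1+a)(1+b)\ge1+a+b$ whenever $ab\ge0$. All factors $1+p_t$ and $1-n_t$ are nonnegative, so iterating gives the Weierstrass inequalities

$$
\prod_t(1+p_t)\ge1+P,\qquad Q:=\prod_t(1-n_t)\ge1-N.
$$

Since $r_t=(1+p_t)(1-n_t)$ and $0\le Q\le1$,

$$
\prod_t r_t\ \ge\ (1+P)\,Q\ \ge\ 1-N+PQ.
$$

Subtracting $1+\sum_t(r_t-1)=1+P-N$ yields

$$
Z\ \ge\ -P(1-Q)\ \ge\ -P\min(1,N). \tag{9}
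$$

∎

### A.2 Proof of Policy Improvement Bound

*Proof of Theorem 3.2.* By (1) and (3), $\mathcal E=\mathbb E[RZ]$. Also $\mathbb E[Z]=0$, because $\mathbb E[W]=1$ by (3) and $\mathbb E[r_t-1]=0$ by (2). As $0\le R-\min R\le\omega$, inequality (9) gives

$$
\mathcal E=\mathbb E\big[(R-\min R)\,Z\big]\ \ge\ -\omega\,\mathbb E\big[P(1-Q)\big].
$$

Replacing $R$ by $-R$ changes the sign of $\mathcal E$ and preserves $\omega$. Therefore

$$
|\mathcal E|\ \le\ \omega\,\mathbb E\big[P(1-Q)\big]\ \le\ \omega\,\mathbb E\big[P\min(1,N)\big]. \tag{10}
$$

**Max-divergence part.** For $i<j$, the state $s_j$ determines $p_i$. Using (2) twice,

$$
\mathbb E[p_in_j]=\mathbb E[p_iD_j]\le\delta\,\mathbb E[p_i]\le\delta^2.
$$

The same holds with $p$ and $n$ exchanged. Since $p_tn_t=0$,

$$
\mathbb E\big[P\min(1,N)\big]\le\mathbb E[PN]=\sum_{i\ne j}\mathbb E[p_in_j]\le T(T-1)\delta^2.
$$

**Average-divergence part.** By (2), $\ \mathbb E\big[P\min(1,N)\big]\le\mathbb E[P]=\bar D_{\mathrm{TV}}$. ∎

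## B More Details for Tightness Analysis

### B.1 Proof of Exact Worst-Case Error: Upper Bound

Fix $t$, and write $s_{T+1}=(x,y)$. Put

$$
A_t=\prod_{j<t}(1-n_j),\qquad B_t=\prod_{j>t}(1-n_j).
$$

Every factor lies in $[0,1]$, and $\mathbb E[1-n_j\mid s_j]\ge1-\delta$ by (2). Conditioning on successive states, from the last factor to the first, gives

$$
\mathbb E[A_t]\ge(1-\delta)^{t-1},\qquad \mathbb E[B_t\mid s_{t+1}]\ge(1-\delta)^{T-t}.
$$

Because $p_tn_t=0$, we have $p_tQ=p_tA_tB_t$. The state $s_{t+1}$ determines $p_t$ and $A_t$, and the state $s_t$ already determines $A_t$. Hence

$$
\begin{aligned}
\mathbb E\big[p_t(1-Q)\big]
&\le\mathbb E\Big[p_t\big(1-(1-\delta)^{T-t}A_t\big)\Big]\\
&=\mathbb E\Big[D_t\big(1-(1-\delta)^{T-t}A_t\big)\Big]\\
&\le\delta\big(1-(1-\delta)^{T-t}\,\mathbb E[A_t]\big)\\
&\le\delta\big(1-(1-\delta)^{T-1}\big).
\end{aligned}
$$

The third line uses that the factor multiplying $D_t$ is nonnegative. Summing over $t$ and applying (10) proves (8). ∎

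### B.2 Proof of Exact Worst-Case Error: Lower Bound

Let $\mathcal A=\{0,1\}$ and $0<\varepsilon<1-\delta$. At every state set $\mu(1|s)=\varepsilon$ and $\pi(1|s)=\varepsilon+\delta$, so that $D_t=\delta$. Let $F$ be the event that the response contains exactly one $1$. Take $R=\xi$ on $F$ and $R=-\xi$ elsewhere.

Since $\mathbb E[Z]=0$, we have $\mathcal E=2\xi\,\mathbb E[Z\mathbf 1_F]$. On $F$, one deviation $r_t-1$ equals $\delta/\varepsilon$, and the other $T-1$ equal $-\delta/(1-\varepsilon)$. By (3),

$$
\mathbb E[Z\mathbf 1_F]
=T(\varepsilon+\delta)(1-\varepsilon-\delta)^{T-1}
-T\varepsilon(1-\varepsilon)^{T-1}\Big(1+\frac\delta\varepsilon-\frac{(T-1)\delta}{1-\varepsilon}\Big).
$$

As $\varepsilon\to0$, this tends to $T\delta(1-\delta)^{T-1}-T\delta$, as required. ∎

## C Policies with Different Supports

Suppose that $\pi$ can emit a token that $\mu$ cannot. The surrogate in (1) then has two natural readings.

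**Expectation over the support of $\mu$.** Under this reading the max-divergence bound is false, so the support condition cannot be omitted from it. Take $T=1$, let $\mu$ always emit $0$ and $\pi$ always emit $1$, and set $R(0)=0$ and $R(1)=-1$. The surrogate and the penalty in (6) both vanish, but $\mathcal J(\pi)-\mathcal J(\mu)=-1$.

The average-divergence bound (7) remains true. In place of (2) we have $\mathbb E[p_t\mid s_t]\le D_t=\mathbb E[n_t\mid s_t]$. Since $R+\xi\ge0$ and $W\ge Q\ge1-N$,

$$
\mathcal J(\pi)+\xi\ \ge\ \mathbb E\big[(R+\xi)W\big]\ \ge\ \mathbb E\big[(R+\xi)(1-N)\big].
$$

Using $L'_\mu(\pi)=\mathbb E[R(P-N)]$, this rearranges to

$$
\mathcal E\ \ge\ -\mathbb E[RP]-\xi\,\mathbb E[N]\ \ge\ -2\xi\bar D_{\mathrm{TV}}.
$$

**Denominators cancelled.** Alternatively, read the surrogate as

$$
L'_\mu(\pi)=\sum_yR(y)\sum_t\big(\pi(y_t|s_t)-\mu(y_t|s_t)\big)\prod_{j\ne t}\mu(y_j|s_j).
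$$

Then (6), (7) and (8) hold for all pairs of policies. To see this, apply them with the behavior policy whose token distributions are $(1-\varepsilon)\mu(\cdot|s)+\varepsilon\pi(\cdot|s)$, which satisfies the support condition. Every term is continuous in $\varepsilon$, so we may let $\varepsilon\to0$.
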